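# How Many Levels Lie Between Average and Blackwell Optimality?

Claude

*Autonomous unpublished manuscript*

## Abstract

Veinott's $N$-discount criteria arrange the policies of a Markov Decision Problem (MDP) in a shrinking chain of sets, which runs from the gain-optimal policies to the Blackwell Optimal (BO) ones. With $n$ states the chain may still be shrinking at $N=n-2$, even if the MDP is deterministic. Existing bounds locate the last level at which the chain shrinks. We ask instead how many times it can shrink.

For deterministic MDPs with arbitrary real rewards and any number of actions, the answer is $\Theta(\sqrt n)$. It falls to $n^{1/3}$, up to logarithmic factors, for bounded integer rewards, and it rises to $\Theta(\sqrt n+q)$ when $q\le n$ state-action pairs are stochastic. The structure behind these bounds also speeds up symbolic planning in deterministic MDPs. With $k$ actions, a step of Howard's policy iteration under the Blackwell criterion, or a test of Blackwell optimality, takes $\tilde O(nk)$ arithmetic operations. Finding a BO policy reduces to $O(\sqrt n)$ bias-optimality problems.

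## 1 Introduction

An MDP $(S,A,T,R)$ has $n$ states, each with at most $k$ actions. Action $a$ in state $s$ pays $R(s,a)$ and leads to $s'$ with probability $T(s,a,s')$. We call the pair $(s,a)$ *stochastic* if it has more than one possible successor. An MDP without such pairs is a Deterministic MDP (DMDP). Rewards are *$b$-bit* if they are integers of absolute value less than $2^b$, where $b\ge1$.

A policy $\pi$ selects one action in each state, and $\Pi$ is the set of policies. Under the **discounted** criterion, $\pi$ is judged by its value $V^\pi(s)=\mathbb E_\pi[\sum_{t\ge0}\gamma^tR(s^t,a^t)\mid s^0=s]$. A policy is **Blackwell-optimal** if it maximises this value at every state for all $\gamma$ close enough to $1$. Every finite MDP has such a policy [3].

Veinott [15] approached this criterion in steps. For $N\ge-1$, a policy $\pi$ is **$N$-discount-optimal** if
$$\liminf_{\gamma\uparrow1}\,(1-\gamma)^{-N}\big(V^\pi(s)-V^{\pi'}(s)\big)\ge0\qquad\text{for all } s\in S,\ \pi'\in\Pi .$$
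Writing $\Pi_N$ for the set of these policies, we have
$$\Pi=:\Pi_{-2}\supseteq\Pi_{-1}\supseteq\Pi_0\supseteq\dots\supseteq\Pi_n .$$
The sets $\Pi_{-1}$, $\Pi_0$ and $\Pi_n$ consist of the gain-optimal, bias-optimal and BO policies, respectively.

Mukherjee and Kalyanakrishnan [12] compute BO policies without stepping through this chain. Their $\mu$-ordering compares two Q-values by finding the multiplicity of the root $\gamma=1$ in their difference, which takes each comparison directly to the level that decides it. This raises the question of how many different multiplicities can occur within one MDP. Up to a factor of two, their number bounds the number of strict inclusions in Veinott's chain. We call $N$ a *critical level* if $\Pi_N\ne\Pi_{N-1}$, and we determine how many critical levels there can be.

### 1.1 Contributions

- A DMDP has at most $6\sqrt{2n}+2$ critical levels, and some DMDPs have at least $\sqrt{2n}-2$. For every $d\ge1$, at most $18n/d$ critical levels are $d$ or larger. The best earlier bound that is independent of the rewards is linear in $n$.

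- For DMDPs with $b$-bit rewards, the largest number of critical levels lies between
$$\Omega\big(\min\{\sqrt n,\ (nb/\log^2n)^{1/3}\}\big)\quad\text{and}\quad O\big(\min\{\sqrt n,\ (n(b+\log n))^{1/3}\}\big).$$
Earlier work gives $O(\min\{n,\sqrt{nb}\})$ [1, 6, 15]. The improvement is polynomial for every $b$.

- For MDPs with at most $q\le n$ stochastic pairs, the largest number of critical levels is $\Theta(\sqrt n+q)$.

- For any policy of a DMDP, $\tilde O(n)$ operations of preprocessing let us compare any two Q-values under $\mu$-ordering in $O(\log n)$ operations. A comparison costs $O(n^2)$ in [12].

- A BO policy of a DMDP can be found by solving $O(\sqrt n)$ bias-optimality problems of linear size. The decomposition of O'Sullivan and Veinott [14] uses a linear number of subproblems.

As in [12], running times count arithmetic operations and comparisons at unit cost. The notation $\tilde O$ hides powers of $\log n$.

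Section 2 defines levels and states the lower bounds, and Section 3 discusses earlier work. Section 4 proves the upper bounds, which Section 5 applies to planning. Section 6 lists what remains open.

## 2 Levels of Optimality

**Notation.** Put $z=1/\gamma$ and $\rho=z-1$. Values are rational functions of $z$, and we expand them as Laurent series in $\rho$. The *order* $\operatorname{ord}E$ of a series $E$ is the exponent of its first nonzero term, with $\operatorname{ord}0=\infty$. In $\mu$-ordering, $E\succ0$ means that the coefficient of this term is positive. Multiplying by a power of $z$ does not change the leading term. A sum of series with pairwise distinct finite orders has the least of those orders, so such series are linearly independent.

Let $P^\pi$ and $\mathbf r^\pi$ be the transition matrix and reward vector of $\pi$. Define
$$U^\pi=\gamma V^\pi=(zI-P^\pi)^{-1}\mathbf r^\pi,\qquad Q^\pi(s,a)=R(s,a)+\sum_{s'}T(s,a,s')U^\pi(s'),$$
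and $f^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$. The pair $(s,a)$ is *improving* if $f^\pi(s,a)\succ0$.

All these functions have order at least $-1$. A difference of two Q-values of $\pi$ is a polynomial of degree at most $n$ divided by $\det(zI-P^\pi)$, which vanishes at $z=1$. Such a difference is therefore zero or of order at most $n-1$.

### 2.1 Critical Levels

Fix a BO policy $\pi^\star$, with value $V^\star$.

**Definition 1.** The *level* of a policy is $\lambda(\pi)=\min_s\operatorname{ord}\big(V^\star(s)-V^\pi(s)\big)$.

We have $\pi\in\Pi_N$ exactly when $\lambda(\pi)>N$. Hence the critical levels are the finite values taken by $\lambda$.

**Example 1.** The three policies in Figure 1a of [12] have values $5\gamma$, $5+5\gamma$ and $10$ at the only state where they differ. Their levels are $0$, $1$ and $\infty$, so the critical levels are $0$ and $1$.

The following standard estimates relate levels to Q-values.

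**Lemma 1.** *Let $\pi$ be a policy.*

*(a) If $\lambda(\pi)$ is finite, then some pair has $\operatorname{ord}f^{\pi^\star}(s,a)\in\{\lambda(\pi),\lambda(\pi)+1\}$.*

*(b) If $\pi$ has no improving pair, it is BO. Otherwise $\lambda(\pi)\in\{e-1,e\}$, where $e$ is the least order of $f^\pi$ on an improving pair.*

*Proof.* For any two policies, the Bellman equations give
$$V^{\eta}-V^{\pi}=(I-\gamma P^{\eta})^{-1}\big(f^\pi(s,\eta(s))\big)_{s\in S}.\tag{1}$$
The inverse is entrywise at least $I$ and has row sums $1/(1-\gamma)$. Take $\gamma$ close to $1$ and let $\Delta=\max_s(V^\star(s)-V^\pi(s))$.

For (a), the numbers $-f^{\pi^\star}(s,\pi(s))$ are nonnegative. If $g$ is their maximum, then (1) gives $g\le\Delta\le g/(1-\gamma)$.

For (b), let $g=\max_{s,a}f^\pi(s,a)\ge0$. Then $g\le\Delta$, because $Q^\pi(s,a)\le V^\star(s)$. Equation (1) with $\eta=\pi^\star$ gives $\Delta\le g/(1-\gamma)$.

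In both cases the claim follows by taking orders. ∎

### 2.2 Lower Bounds

**Theorem 2.** *The following MDPs exist, with at most two actions per state.*

*(a) For every finite set $\mathcal N$ of nonnegative integers, a DMDP with $1+\sum_{N\in\mathcal N}(N+1)$ states whose set of critical levels is $\mathcal N$. In particular, an $n$-state DMDP can have at least $\sqrt{2n}-2$ critical levels.*

*(b) For all large $n$ and all $b\ge1$, an $n$-state DMDP with $b$-bit rewards and $\Omega(\min\{\sqrt n,(nb/\log^2n)^{1/3}\})$ critical levels.*

*(c) For every $J\ge0$, an MDP with $5J+4$ states, $2J$ stochastic pairs and rewards in $\{-1,0,1\}$, whose critical levels are $0,1,\dots,J$.*

*Proof.* The constructions are in Appendix A. ∎

### 2.3 Key Idea

The construction in (a) spends a separate path of about $N$ states on level $N$. The one in (c) reuses its states, and pays only five more for each new level. We must show that a DMDP cannot reuse states so effectively, however many actions it has.

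Suppose the values of two states agree to order $d$. If we advance both states $t$ steps along the policy, their values still agree to order $d$, apart from a polynomial of degree at most $t$. A deep tie thus leaves a trail of about $d/3$ related pairs of states, which we regard as edges of a graph.

Edges that come from ties of pairwise different orders cannot form a cycle, because summing around it would give a nonzero polynomial with more roots than its degree. This bounds the number of trails whose edges all lie in different components. If a trail meets some component twice, its states have nearly periodic values, and we count their deviations from periodicity instead. In both cases there is room for only $O(n/d)$ orders.

## 3 Literature Review

Miller and Veinott [11] based policy improvement on the Laurent series of the value function. Veinott [15] introduced the sets $\Pi_N$ and showed that they stabilise by $N=n$. Hordijk and Yushkevich [8] survey this theory and its refinements. Avrachenkov and Altman [2], for ergodic MDPs, and O'Sullivan and Veinott [14], in general, climb the hierarchy through a sequence of linear programs. Our reduction in Section 5.2 follows this level-by-level plan. Its new features are that it skips levels and that few levels remain.

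Hordijk, Dekker and Kallenberg [7] solved MDPs over an ordered field of rational functions. Mukherjee and Kalyanakrishnan [12] carried this approach to dynamic programming and policy iteration. Their comparison of rational functions by the multiplicity of the root $1$ is our starting point.

The closest results concern the *largest* critical level. Borwein, Erdélyi and Kós [4] bounded the multiplicity of $1$ as a root of a polynomial with small coefficients. Mukherjee and Kalyanakrishnan [13] used estimates on roots near $1$ to bound the threshold discount factor of DMDPs. Gaubert, Grand-Clément and Katz [6, Theorem 1.4] showed that level $O(\sqrt{nb})$ suffices for Blackwell optimality in deterministic games with $b$-bit rewards. Allamigeon et al. [1] give a bound of the same order, together with sharper threshold estimates. These results limit the number of critical levels only through their maximum. We know of no work that counts them directly.

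Two ideas come from string algorithms. Our upper bound was suggested by the theorem of Kärkkäinen, Manzini and Puglisi [9] that the irreducible longest-common-prefix values of a string sum to $O(n\log n)$, although our proof is different. Our data structure uses the synchronizing sets of Kempa and Kociumaka [10], along with their division into periodic and nonperiodic cases.

## 4 Method of Shifted Comparisons

Fix any policy $\pi$ of a DMDP. Write $U=U^\pi$, let $\sigma s$ be the successor of $s$ under $\pi$, and let $r(s)=R(s,\pi(s))$. The Bellman equation reads $U(\sigma s)=zU(s)-r(s)$, so
$$U(\sigma^ts)=z^tU(s)-\sum_{j<t}r(\sigma^js)\,z^{t-1-j}.\tag{2}$$

A *comparison* is a function $E=c+U(x)-U(y)$, where $x,y$ are states and $c$ is a difference of two rewards. Every difference $Q^\pi(s,a)-Q^\pi(s',a')$ is a comparison, and hence so is every $f^\pi(s,a)$. By (2),
$$U(\sigma^tx)-U(\sigma^ty)=z^tE+(\text{a polynomial in $z$ of degree at most }t).\tag{3}$$

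The *height* of a polynomial in $z$ is the largest absolute value of its coefficients. For $b$-bit rewards, the polynomial in (3) has integer coefficients and height at most $2W$, where $W=2^b$.

### 4.1 Orders of Shifted Series

Call a nonzero series *normal* if the coefficient immediately after its leading one is zero. For real $\alpha$, read $z^\alpha$ as the binomial series $(1+\rho)^\alpha$. Every nonzero series $D$ can be written as $z^\alpha F$ with $F$ normal: take for $\alpha$ the ratio of the coefficient after the leading one to the leading one.

**Lemma 3.** *(a) Let each of $F,F'$ be normal or zero, and let $E=z^\alpha F-z^{\alpha'}F'$. If $F,F'$ are nonzero with the same leading term and $\alpha\ne\alpha'$, then $\operatorname{ord}E=\operatorname{ord}F+1$. Otherwise $\operatorname{ord}E=\operatorname{ord}(F-F')$.*

*(b) Let $D_1,\dots,D_\kappa$ be nonzero series. The differences of elements of $\{0\}\cup\{z^uD_j:u\in\mathbb Z,\ 1\le j\le\kappa\}$ have at most $2\kappa$ distinct finite orders.*

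*Proof.* (a) If the common leading term is $\theta\rho^m$, then $E=\theta(\alpha-\alpha')\rho^{m+1}+O(\rho^{m+2})$. If the leading terms differ, or one series is zero, then both $E$ and $F-F'$ have order $\min\{\operatorname{ord}F,\operatorname{ord}F'\}$. If $\alpha=\alpha'$, then $E=z^\alpha(F-F')$.

(b) Write $D_j=z^{\alpha_j}F_j$ with $F_j$ normal. By (a), each finite order is either some $\operatorname{ord}F_j+1$ or the order of an element of the real span of $F_1,\dots,F_\kappa$. There are at most $\kappa$ orders of each kind. ∎

### 4.2 Counting Orders

**Lemma 4.** *Let $d,L\ge1$ be integers. Suppose that either*

*(i) $3L-3<d$, or*

*(ii) the rewards are $b$-bit, and every nonzero integer polynomial of degree at most $3L-3$ and height at most $16nW$ has order less than $d$.*

*Then the comparisons have at most $3n/L$ distinct finite orders that are $d$ or larger.*

*Proof.* Call a polynomial *small* if its degree is at most $3L-3$ and, in case (ii), it has integer coefficients and height at most $16nW$. In either case,

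> a small polynomial of order at least $d$ is zero.

The height bounds below are needed only in case (ii), where all the polynomials that we form have integer coefficients.

Take comparisons $E_i=c_i+U(x_i)-U(y_i)$, for $1\le i\le K$, whose orders are distinct, finite and at least $d$. Build an undirected multigraph $G$ on $S$. For each $i$ and each $0\le t<L$, it has an edge $(i,t)$ joining $\sigma^tx_i$ to $\sigma^ty_i$. Call $i$ *spread* if its $L$ edges lie in $L$ different components of $G$, and *folded* otherwise.

**Spread indices.** Suppose the edges of the spread indices contain a cycle, where loops and pairs of parallel edges count as cycles. The cycle lies in one component, so its edges have pairwise different indices. Summing (3) around it shows that
$$\sum_{(i,t)\text{ on the cycle}}\pm z^tE_i$$
is a polynomial of degree less than $L$ and height at most $2nW$. The summands have distinct finite orders, all at least $d$. The sum is thus a nonzero small polynomial of order at least $d$, which is impossible.

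These edges therefore form a forest, and there are at most $n/L$ spread indices.

**Folded indices.** Let $i$ be folded. Choose $t<t'<L$ such that $(i,t)$ and $(i,t')$ lie in one component, and put $B=z^{t'}-z^t$. Then $\operatorname{ord}B=1$.

For each endpoint $w\in\{x_i,y_i\}$, there is a path of at most $n-1$ edges from $\sigma^tw$ to $\sigma^{t'}w$. Summing (3) along it and applying (2) at its two ends gives
$$B\,U(w)=p+(\text{a function of order at least }d),$$
where $p$ is a polynomial of degree less than $L$ and height at most $2nW$. Define the *deviation* of this endpoint to be $D=U(w)-p/B$. It has order at least $d-1$.

Let $D_x,D_y$ be the deviations of the two endpoints of $i$, and let $p_x,p_y$ be their polynomials. Then
$$B\,(E_i-D_x+D_y)=c_iB+p_x-p_y .$$
The left side has order at least $d$ and the right side is small. Hence
$$E_i=D_x-D_y.\tag{4}$$

Now take any two endpoints of folded indices, with data $(w,B,p,D)$ and $(w',B',p',D')$. Suppose $\sigma^uw=\sigma^{u'}w'$ for some $0\le u,u'<L$. By (2), $h=z^uU(w)-z^{u'}U(w')$ is a polynomial of degree less than $L$ and height at most $2W$. We have
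$$BB'\,(z^uD-z^{u'}D')=BB'h-z^upB'+z^{u'}p'B .$$
The left side has order at least $d+1$. The right side has degree at most $3L-3$ and height at most $8W+8nW$, so it is small. Therefore $z^uD=z^{u'}D'$.

It follows that $\sigma^uw\mapsto z^uD$ is a well-defined function on a subset of $S$. Its range,
$$\{z^uD:\ D\text{ a deviation},\ 0\le u<L\},$$
has at most $n$ elements. Group the nonzero deviations into classes, putting two in the same class if their ratio is an integer power of $z$. Each class contributes at least $L$ elements to the range, and different classes contribute disjoint sets. So there are at most $n/L$ classes.

By (4) and Lemma 3(b), there are at most $2n/L$ folded indices. Adding the two counts gives $K\le3n/L$. ∎

### 4.3 Application to Critical Levels

**Theorem 5.** *Consider an MDP with $n$ states, real rewards and $q$ stochastic pairs. For every integer $d\ge1$, at most $18n/d+6q$ of its critical levels are $d$ or larger. It has at most $6\sqrt{2n}+6q+2$ critical levels in all.*

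*Proof.* Take $\pi=\pi^\star$ and $L=\lceil d/3\rceil$, so that $3L-3<d$. Suppose that $\pi^\star$ uses $q_0$ stochastic pairs. For each state $s$ at which it uses one, add new points $s_1,\dots,s_L$ and set
$$\sigma s=s_1,\qquad \sigma s_j=s_{j+1}\ \ (j<L),\qquad U(s_j)=z^jU(s),\qquad r(s)=r(s_j)=0 .$$
At the other states define $\sigma$ and $r$ as before. Then (2) holds whenever its left side is defined.

If $(s,a)$ is a deterministic pair with successor $x$, then
$$f^{\pi^\star}(s,a)=R(s,a)+U(x)-zU(s)=\big(R(s,a)-r(s)\big)+U(x)-U(\sigma s).$$
Both $x$ and $\sigma s$ can be advanced $L-1$ steps. Case (i) of Lemma 4 uses only identity (2), for at most $L-1$ steps from the endpoints, and allows any real constants $c_i$. Its proof therefore applies on the enlarged set of $n+q_0L$ points. The deterministic pairs give at most $3n/L+3q_0$ distinct finite orders that are at least $d$.

The stochastic pairs give at most $q-q_0$ more, since $f^{\pi^\star}$ vanishes on the pairs of $\pi^\star$. The total is at most $9n/d+3q$. By Lemma 1(a), every critical level $N\ge d$ is one of these orders or one less than one of them. This proves the first claim.

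Only $d+1$ levels lie below $d$. Taking $d=\lceil\sqrt{18n}\,\rceil$ proves the second claim. ∎

For integer rewards we use the theorem of Borwein, Erdélyi and Kós [4]: a polynomial $\sum_{j=0}^m a_jx^j$ with $|a_j|\le1$ and $a_0\ne0$ has a root of multiplicity $O(\sqrt{m(1-\ln|a_0|)})$ at $1$, with an absolute implied constant. Dividing by the height and by a power of the variable gives the following form. There is an absolute constant $C$ such that every nonzero integer polynomial $p$ of degree at most $m$ and height at most $H$, with $H\ge2$, satisfies
$$\operatorname{ord}p\le C\sqrt{m\log_2H}.\tag{5}$$

**Theorem 6.** *In a DMDP with $n$ states and $b$-bit rewards, $O(n(b+\log n)/d^2)$ critical levels are $d$ or larger, for every $d\ge1$. There are $O\big((n(b+\log n))^{1/3}\big)$ critical levels in all.*

*Proof.* Let $\beta=\log_2(16nW)$ and $L=\lceil d^2/(3C^2\beta)\rceil$. Then $C\sqrt{(3L-3)\beta}<d$, so (5) verifies case (ii) of Lemma 4. Applying that lemma to $\pi^\star$, and then Lemma 1(a), we find at most $6n/L\le18C^2n\beta/d^2$ critical levels that are $d$ or larger. For the second claim take $d=\lceil(n\beta)^{1/3}\rceil$. ∎

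Theorems 2, 5 and 6 together give the three counting results of Section 1.1.

For DMDPs, the bound $18n/d$ is also tight up to a constant factor throughout the range $\sqrt n\le d\le(n-1)/2$. To see this, apply Theorem 2(a) to the $\lfloor(n-1)/(2d)\rfloor$ consecutive integers that start at $d$.

## 5 Efficient Planning with Few Levels

### 5.1 Symbolic Policy Improvement

Tabulating the first $n$ Laurent coefficients at every state takes $\Omega(n^2)$ operations. Lemma 4 suggests that $O(n/d)$ series should suffice to decide all comparisons of order about $d$. Such series can be found efficiently, so each range of orders $[d,2d)$ needs only $O(n)$ stored coefficients.

**Theorem 7.** *Given a policy of a DMDP, a deterministic algorithm builds the following data structure in $\tilde O(n)$ operations. For any comparison $E$, it uses $O(\log n)$ operations either to report that $E=0$, or to return $m=\operatorname{ord}E$ and the coefficients of $\rho^m$ and $\rho^{m+1}$ in $E$.*

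*Proof.* See Appendix B. ∎

**Corollary 8.** *Given a policy of a DMDP, $\tilde O(nk)$ operations suffice to list its improving pairs, to find a $\mu$-maximal action in each state, and to decide whether it is BO.*

*Proof.* The first two tasks need $O(nk)$ comparisons. The third follows from the first by Lemma 1(b). ∎

In particular, on DMDPs the Blackwell versions of Howard's, Batch-Switching and Randomised Simple policy iteration in [12] all take near-linear time per iteration.

### 5.2 Skipping Levels

We next show how to raise the level of a policy with one call to a solver for bias optimality, that is, for $0$-discount optimality. Write $\epsilon=1-\gamma$.

---

**Algorithm 1** Skip-Levels

**procedure** Raise$(\pi,N)$
1. Keep only the pairs with $\operatorname{ord}f^\pi(s,a)\ge N$. These include the pairs of $\pi$.
2. For each kept pair, write $f^\pi(s,a)=\epsilon^N(w_0+w_1\epsilon+O(\epsilon^2))$.
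3. Replace the pair by a two-step path to its successor, through a new state, with rewards $w_0+2w_1$ and then $-2w_1$.
4. Return a bias-optimal policy of the resulting DMDP, restricted to $S$.

**procedure** Skip-Levels
1. Choose any policy $\pi$.
2. While $\pi$ has an improving pair:
   - let $e$ be the least order of $f^\pi$ on an improving pair;
   - set $\pi\gets\text{Raise}(\text{Raise}(\pi,e-1),e)$.
3. Return $\pi$.

---

**Lemma 9.** *If $\lambda(\pi)\ge N$, then $\mathrm{Raise}(\pi,N)$ has level at least $N+1$.*

*Proof.* By (1), the vector $(f^\pi(s,\pi^\star(s)))_s$ equals $(I-\gamma P^{\pi^\star})(V^\star-V^\pi)$. Its entries have order at least $N$, so all the pairs of $\pi^\star$ are kept.

Let $\widetilde V$ denote values in the new DMDP at discount factor $\sqrt\gamma$. Each two-step path pays
$$w_0+2w_1(1-\sqrt\gamma)=w_0+w_1\epsilon+O(\epsilon^2)$$
and discounts what follows by $\gamma$. The discounted sum of the error terms is $O(\epsilon)$. For every policy $\eta$ made of kept pairs, (1) therefore gives
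$$V^\eta(s)-V^\pi(s)=\epsilon^N\big(\widetilde V^\eta(s)+O(\epsilon)\big).$$

The returned policy $\pi'$ has level at least $1$ in the new DMDP, so $\widetilde V^{\pi'}\ge\widetilde V^{\pi^\star}-O(\epsilon)$. Hence $0\le V^\star-V^{\pi'}\le O(\epsilon^{N+1})$. ∎

**Theorem 10.** *Skip-Levels computes a BO policy of a DMDP with at most $12\sqrt{2n}+4$ calls to a bias-optimality solver. For $b$-bit rewards the number of calls is also $O((n(b+\log n))^{1/3})$. Each call is on a DMDP with at most $2nk$ state-action pairs. Preparing each call, and the final test, take $\tilde O(nk)$ operations apiece.*

*Proof.* By Lemma 1(b), an iteration starts with $\lambda(\pi)\in\{e-1,e\}$, which is a critical level. By Lemma 9 it ends with $\lambda(\pi)\ge e+1$. So there is at most one iteration per critical level, and Theorems 5 and 6 bound the number of calls. The final policy is BO by Lemma 1(b).

Theorem 7 supplies the order and the first two coefficients of each $f^\pi(s,a)$. Since $\rho=\epsilon/(1-\epsilon)$, these determine $w_0$ and $w_1$. ∎

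## 6 Summary and Discussion

The table shows how many times Veinott's chain can shrink in the worst case.

| Class | Earlier bound | This paper |
|---|---|---|
| DMDPs, real rewards | $O(n)$ [15] | $\Theta(\sqrt n)$ |
| DMDPs, $b$-bit rewards | $O(\min\{n,\sqrt{nb}\})$ [1, 6, 15] | $\min\{\sqrt n,(nb)^{1/3}\}$, up to logarithmic factors |
| MDPs with $q\le n$ stochastic pairs | $O(n)$ [15] | $\Theta(\sqrt n+q)$ |

A DMDP may need a linear number of Laurent coefficients to identify its BO policies, but almost all of those levels eliminate no policy. We used this structure to obtain near-linear symbolic policy improvement and a short reduction to bias optimality.

The bounds for real rewards differ by a factor of about $6$, and those for $b$-bit rewards differ by logarithmic factors. Our running times count arithmetic operations and are not bounds on bit complexity. Theorem 7 also does not cover the Max-Gain rule, which compares $f^\pi$ across different states and so involves four values at once.

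One further question is which sets of levels can occur. Summing Theorem 5 over $d$ shows that the positive critical levels of a DMDP add up to at most $18n(1+\ln n)$. Veinott's bound on the largest level thus holds, up to a logarithmic factor, for the sum of all the levels. We do not know whether this sum is always $O(n)$. If it is, then Theorem 2(a) uses the fewest possible states, up to a constant factor, for every set $\mathcal N$.

## Appendix A: Constructions for Theorem 2

Suppose that for each $N\in\mathcal N$ we have a polynomial $g_N(\gamma)$ of order exactly $N$. Changing its sign if necessary, assume $g_N\prec0$.

Create an absorbing state $o$ with reward $0$, and a decision state $s_N$ for each $N$. One action at $s_N$ moves to $o$ with reward $0$. The other follows a private path of $\deg g_N+1$ edges to $o$, whose successive rewards are the coefficients of $g_N$. This uses $1+\sum_N(\deg g_N+1)$ states, and we can pad with absorbing states.

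The loss $V^\star-V^\pi$ is $-g_N$ at $s_N$ if $\pi$ takes the path there, and it is zero everywhere else. The set of critical levels is therefore exactly $\mathcal N$.

### A.1 Real rewards

Take $g_N=-(1-\gamma)^N$, the standard polynomial of order $N$. This proves the first statement of (a).

For the second, let $\mathcal N=\{0,\dots,K-1\}$, where $K$ is largest with $1+K(K+1)/2\le n$. Then $(K+1)(K+2)\ge2n$, so $K\ge\sqrt{2n}-2$.

### A.2 Integer rewards

The classical pigeonhole argument for the Prouhet–Tarry–Escott problem yields one polynomial of high order. We adapt it to yield many different exact orders.

For $\ell\ge2$, let $\mathcal O$ be the set of orders of nonzero polynomials in $\gamma$ that have degree less than $\ell$ and $b$-bit coefficients. Consider the $2^{b\ell}$ polynomials of degree less than $\ell$ with coefficients in $\{0,\dots,2^b-1\}$. On these, the map
$$g\mapsto\big(g^{(j)}(1)/j!\big)_{j\in\mathcal O}$$
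is injective, because the difference of two distinct such polynomials has its order in $\mathcal O$.

Entry $j$ is an integer between $0$ and $(2^b-1)\binom{\ell}{j+1}$, so it takes at most $2^b\ell^{j+1}$ values. By (5), each $j\in\mathcal O$ is at most $C\sqrt{\ell b}$. Taking logarithms gives
$$b\ell\le|\mathcal O|\,\big(b+(C\sqrt{\ell b}+1)\log_2\ell\big),$$
and hence $|\mathcal O|=\Omega(\min\{\ell,\sqrt{\ell b}/\log\ell\})$.

Put $K=\min\{\sqrt n,(nb/\log^2n)^{1/3}\}$ and $\ell=\lceil n/K\rceil$. For large $n$ we have $K\le\ell\le n$ and
$$\frac{\sqrt{\ell b}}{\log\ell}\ge\frac{\sqrt{nb/K}}{\log n}\ge K .$$
So $|\mathcal O|=\Omega(K)$. There is room for $\lfloor(n-1)/\ell\rfloor=\Omega(K)$ paths, which proves (b).

### A.3 Stochastic pairs

Besides $o$, use states $x_j^+,x_j^-,s_j$ for $0\le j\le J$, and states $y_j^+,y_j^-$ for $0\le j<J$. The transitions are as follows, and every reward not stated is zero.

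- State $x_0^\pm$ moves to $o$ with reward $\pm1$.
- State $y_j^\pm$ moves to $x_j^\pm$.
- State $x_{j+1}^\pm$ moves to $x_j^\pm$ or to $y_j^\mp$, with probability $1/2$ each.
- State $s_j$ chooses between moving to $o$ and moving to $x_j^-$.

By induction, $V(x_j^\pm)=\pm\big(\gamma(1-\gamma)/2\big)^j$ under every policy. The second action at $s_j$ loses $\gamma\big(\gamma(1-\gamma)/2\big)^j$, which has order $j$, and it affects no other state. This proves (c). ∎

## Appendix B: Proof of Theorem 7

We use three known tools.

1. Products and quotients of series with $O(d)$ terms take $\tilde O(d)$ operations, as does the change of variable $z=1+\rho$ in a polynomial of degree $O(d)$ [5].

2. Arrays of equal length and total size $O(n)$ can be preprocessed in $\tilde O(n)$ operations so that the first position where two of them differ is found in $O(1)$ operations. Sort the arrays, and use range minima over the common-prefix lengths of neighbours.

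3. Let $X$ be a string of length $m$ over an integer alphabet of polynomial size, and let $1\le\tau\le m/2$. In deterministic $O(m)$ time one can find a set of $O(m/\tau)$ *synchronizing* positions, all at most $m-2\tau+1$, with two properties [10, Definition 3.1 and Proposition 8.10].
   - *Consistency.* Whether $i\le m-2\tau+1$ is synchronizing depends only on the substring $X[i\,..\,i+2\tau-1]$.
   - *Density.* For $i\le m-3\tau+2$, none of $i,\dots,i+\tau-1$ is synchronizing if and only if $X[i\,..\,i+3\tau-2]$ has a period of at most $\tau/3$.

For each $d=16\ell\le n$, where $\ell=1,2,4,\dots$, we build one structure in $\tilde O(n)$ operations. Given a comparison $E=c+U(x)-U(y)$ of order at least $d$, it takes $O(1)$ operations either to return the required answer or to certify that $\operatorname{ord}E\ge2d$.

Orders below $16$ are read from a constant number of coefficients of each $U(s)$, which Step 1 supplies with $\ell=1$. A query then tries the structures in increasing order of $d$. If it passes them all, its order exceeds $n$, so $E=0$.

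It remains to describe the structure for one value of $d$. All stored series are truncated after the term $\rho^{2d}$.

**Step 1: checkpoints.** Call a component of the graph of $\sigma$ *large* if it has at least $\ell$ states. In each large component choose a root on the cycle, and let the depth of a state be its distance to the root.

Choose a residue modulo $\ell$ taken by the depths of at most $n/\ell$ states. These states and the roots are the *checkpoints*. There are at most $2n/\ell$ of them. Each state $x$ in a large component has a first checkpoint $v=\sigma^ux$ on its path, with $0\le u<\ell$.

For a root on a cycle of length $m$, equation (2) with $t=m$ gives its series in $\tilde O(m+d)$ operations. Process the other checkpoints by increasing depth. Each is at most $\ell$ steps before one already processed, so (2) gives its series in $\tilde O(d)$ operations. The total is $\tilde O(n)$. Afterwards, the series of any state in a large component can be computed in $\tilde O(d)$ operations.

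**Step 2: windows.** Let $\phi(s)$ be the coefficient of $\rho^{d-1}$ in $U(s)$, written $[\rho^{d-1}]U(s)$. For $0\le t<d$, equation (2) gives
$$\phi(\sigma^ts)=[\rho^{d-1}]\,z^tU(s)=\sum_{j=0}^t\binom tj\,[\rho^{d-1-j}]\,U(s).\tag{6}$$
After scaling by factorials this is a convolution. So the word $X_v=(\phi(\sigma^tv))_{0\le t<d}$ of a checkpoint $v$ costs $\tilde O(d)$ operations.

Concatenate these words into a string of length $O(n)$, replace its letters by their ranks, and find synchronizing positions with $\tau=3\ell$. (If there are no checkpoints, nothing needs to be done.) When position $t$ of $X_v$ is synchronizing, call the state $\sigma^tv$ an *anchor*. There are $O(n/d)$ anchors. For each, store the coefficients of $\rho^d,\dots,\rho^{2d}$ in $U$, and apply tool 2 to these arrays.

The *window* of a state $x$ is the word
$$\big(\phi(\sigma^tx)\big)_{\ell\le t\le10\ell-2},$$
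which has length $3\tau-1$. Call $x$ *periodic* if its window has a period of at most $\ell$.

A state outside the large components is periodic. For any other state $x$, with first checkpoint $v=\sigma^ux$, the window occurs in $X_v$ at position $\ell-u$. By density, $x$ is nonperiodic exactly when one of the first $\tau$ positions of this occurrence is synchronizing. We record the first such position for each nonperiodic state, in $O(n)$ total time.

Since $\operatorname{ord}E\ge d$ and $10\ell-2<d-1$, equation (3) shows that $x$ and $y$ have the same window. So both are periodic or neither is.

**Step 3: nonperiodic queries.** By consistency, the recorded positions of $x$ and $y$ have the same offset in their windows. They identify anchors $\sigma^tx$ and $\sigma^ty$ with a common $t<4\ell$.

By (3), the difference of the two stored arrays lists the coefficients of $\rho^d,\dots,\rho^{2d}$ in $z^tE$. If the arrays first differ at an exponent $m<2d$, then $m=\operatorname{ord}E$, and the entries at $m$ and $m+1$ determine the two required coefficients of $E$. Otherwise $\operatorname{ord}E\ge2d$.

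**Step 4: periodic queries.** Let $x$ be a periodic state of a large component, with first checkpoint $v=\sigma^ux$. Its window covers positions $\ell,\dots,9\ell-1$ of $X_v$. That substring therefore has shortest period $\nu\le\ell$, which we compute once per checkpoint in $O(d)$ time.

Put $B=z^{\ell+\nu}-z^\ell$. By (6),
$$[\rho^{d-1}]\,z^jB\,U(v)=0\qquad(0\le j<7\ell).$$
The powers $z^j$ with $j<7\ell$ span the same space as the powers $\rho^j$ with $j<7\ell$. So the power series $B\,U(v)$ has no terms $\rho^{9\ell},\dots,\rho^{d-1}$. Let $p$ be the sum of its terms of degree less than $9\ell$, and define
$$D_v=U(v)-p/B,\qquad D(x)=z^{-u}D_v .$$
Both have order at least $d-1$. For a state outside the large components, define $D(x)=0$.

In either case, $U(x)-D(x)$ is a fraction whose numerator has degree less than $9\ell$, and whose denominator has degree at most $3\ell$ and vanishes at $z=1$. In the first case this follows from (2), with denominator $z^uB$. In the second case $\sigma^tx=\sigma^{t'}x$ for some $t<t'<\ell$, and (2) gives the denominator $z^{t'}-z^t$.

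Multiply $E-D(x)+D(y)$ by the denominators for $x$ and $y$. The result is a polynomial of degree less than $12\ell<d$ and of order at least $d+1$. It must be zero, so
$$E=D(x)-D(y).$$

During preprocessing, truncate each $D_v$ and write the result as $z^\alpha F_v$, with $F_v$ normal or zero. Record the order of each $F_v$, and apply tool 2 to their coefficient arrays together with the zero array. This costs $\tilde O(d)$ per checkpoint. A query now has the form
$$E\equiv z^\alpha F-z^{\alpha'}F'\pmod{\rho^{2d+1}},$$
with known $\alpha,\alpha'$ and stored $F,F'$. There are three cases.

- If $F=F'=0$, then $\operatorname{ord}E\ge2d$.
- If $\alpha=\alpha'$, find the first difference between $F$ and $F'$ and proceed as in Step 3.
- Otherwise let $m=\min\{\operatorname{ord}F,\operatorname{ord}F'\}$. By Lemma 3(a), the right side has order $m$ or $m+1$. Compute its coefficients at those of the exponents $m,m+1,m+2$ that do not exceed $2d$. These give the answer if $\operatorname{ord}E<2d$, and otherwise show that $\operatorname{ord}E\ge2d$.

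Each case takes $O(1)$ operations. Since there are $O(\log n)$ values of $d$, the theorem follows. ∎
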